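# Average Linkage Chains on the Biased Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study average linkage clustering of $n$ random binary strings of length $d$. The bits are independent and equal 1 with a fixed probability $p\in(0,1)$, and ties are broken by lowest index. For every $p\ne 1/2$ and $d/\log n\to\infty$ we prove that, with high probability, the cluster tree has height $n^{1-o(1)}$. If also $d\le n^{1-c}$ for a constant $c>0$, then Aichholzer's Algorithm GHC2 needs $dn^{3-o(1)}$ time to build it. So random input essentially attains the worst case bound $O(dn^3)$ of this algorithm, although $O(dn^2\log n)$ was observed for unbiased bits.

The bias is necessary for the height bound: for $p=1/2$ and $n^c\le d\le n^{1-c}$ the height is $O(n^{1-c/2}\log n)$ with high probability.

## 1 Introduction and Notation

This paper deals with average linkage clustering (A-link) of vertices of the hypercube $V^d=\{0,1\}^d$ under the Hamming distance $d_H$. Aichholzer [1, Theorem 3] showed that his Algorithm GHC2 builds the A-link tree of $n$ vertices in $O(dn^3)$ time and linear space. For uniformly distributed vertices he observed a logarithmic number of iterations, and hence time $O(dn^2\log n)$. We ask how far the cubic bound improves for random input. It turns out that any fixed bias of the bits brings back the exponent 3.

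The objects $x_1,\dots,x_n\in V^d$ have independent bits, each equal to 1 with a fixed probability $p\in(0,1)$. Asymptotic notation refers to $n\to\infty$ with $d=d(n)$, and *whp* means with probability tending to 1. Hidden constants may depend on all fixed parameters.

A cluster is a subset of $[n]=\{1,\dots,n\}$, and its *index* is its least element. For disjoint sets $A,B$ let $D(A,B)$ be the mean of $d_H(x_i,x_j)$ over $i\in A$, $j\in B$. The *key* of the pair is the triple consisting of $D(A,B)$, the smaller index and the larger index. Keys are ordered lexicographically.

A-link starts with singletons and repeatedly merges the pair with the least key. We call $D(A,B)$ the *value* of the merge. The tree obtained from the objects in $I\subseteq[n]$ is $T(I)$, and $T=T([n])$. Its *height* is the largest number of merges on a path from a leaf to the root.

For fixed $\varepsilon,c>0$ we prove that the following statements hold whp.

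- If $p\neq1/2$ and $d/\ln n\to\infty$, then $T$ has height at least $n^{1-\varepsilon}$. Moreover, each of its clusterings with at most $n^{1-\varepsilon}$ clusters consists of one giant cluster and clusters of bounded size (Theorem 1).
- If in addition $d\le n^{1-c}$, then GHC2 takes $\Omega(dn^{3-\varepsilon})$ time (Theorem 2).
- If $p=1/2$, the height is $O(n\ln n/\sqrt d+\sqrt{nd\ln n})$ (Theorem 3).

For $p<1/2$, a string with few ones is slightly closer than usual to all other strings. This effect is smaller, by a factor of order $\sqrt{\ln n}$, than the advantage a nearest neighbour has by chance. One might therefore expect the first merges to average it out. The main step of our proof shows that they preserve it, because small clusters merge almost only with clusters of the same size and nearly the same mean number of ones. Chance matters less as the clusters grow, and finally one cluster absorbs the others one at a time.

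## 2 Average linkage Clustering and Merge Pairs

Algorithm GHC2 [1, Figure 4] stores for each cluster $A$ its *best merge cluster* $BMC(A)$. This is the cluster minimizing $D(A,\cdot)$, with ties resolved by lowest index. Equivalently, it minimizes the key. Two clusters that choose each other form a *merge pair*.

An iteration merges all merge pairs, each union keeping the smaller index. Then $BMC(A)$ is recomputed whenever $A$ or $BMC(A)$ took part in a merge. A recomputation evaluates $D(A,C)$ for all other clusters $C$, in $\Theta(d)$ time each.

This is a version of the method of reciprocal nearest neighbours; see [9] for its history. The related nearest neighbour chain method is sequential and needs only $O(n^2)$ evaluations of $D$ [8, 9]. Our cubic bound is therefore a statement about GHC2. The height bound applies to every algorithm that builds $T$ by merging disjoint pairs in rounds.

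Sumengen et al. [11] constructed inputs on which merging all reciprocal pairs takes linearly many rounds, and gave probabilistic models in which logarithmically many suffice. Bateni et al. [2] proved worst case hardness results for average linkage on graphs, and gave a parallel algorithm for trees of small height.

Closest to our setting, Borysov, Hannig and Marron [3] studied mixtures of two Gaussians in growing dimension. In some regimes the points of one component are attached to the other one by one. The attraction exerted by central points in high dimension is known as hubness [10]. We know of no earlier polynomial lower bound on the height of the A-link tree for a single product distribution.

The values of the merges of A-link are non-decreasing [1, Lemma 5]. A *state* is a partition occurring during the run of A-link. It has *level* $t$ if all earlier merges have value at most $t$ and all later ones have value at least $t$. Any two of its clusters then satisfy $D\ge t$. Let $\Pi_t(I)$ be the state of the run on $I$ after all merges of value at most $t$, and let $\Pi_t=\Pi_t([n])$. For a cluster $C\neq[n]$ of $T$, let $t(C)$ be the value at which $C$ is merged with its sibling.

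**Lemma 1** *(a) In a state of level $t$, the mean distance within any non-singleton cluster is at most $t$.*

*(b) Disjoint clusters $A,B$ of $T$ satisfy $D(A,B)\ge\min\{t(A),t(B)\}$.*

*(c) If $A\ne B$ belong to a common state, then $B$ is a cluster of $T([n]\setminus A)$. If $A\in\Pi_t$, then $\Pi_t([n]\setminus A)=\Pi_t\setminus\{A\}$.*

**Proof.** (a) This mean is a weighted average of values of earlier merges.

(b) Suppose $A$ is merged no later than $B$. At that moment $B$ is a union of present clusters, each at distance at least $t(A)$ from $A$.

(c) Until $A$ is merged with its sibling, every merge lies inside $A$ or outside $A$. Each outside merge has the least key among the outside pairs. These merges therefore form the beginning of the run on $[n]\setminus A$, and both claims follow. □

If $A$ and $B$ are partitioned into sets $A_i$ and $B_j$, then

$$\operatorname{key}(A,B)\ge\min_{i,j}\operatorname{key}(A_i,B_j).\tag{1}$$

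Indeed, either $D(A,B)>\min D(A_i,B_j)$ or all $D(A_i,B_j)$ are equal. In the second case the parts containing the two indices have the same key as $(A,B)$. This is the classical reducibility property, with ties included.

**Lemma 2** *GHC2 builds $T$. If it merges $A,B$ in iteration $r+1\ge2$, then iteration $r$ contains a merge with a smaller key which is of one of two kinds:*

1. *a child: it creates $A$ or $B$;*
2. *a blocker: it merges clusters $C,C'$ disjoint from $A\cup B$, where, after renaming, $D(C,C')\le D(A,C)\le D(A,B)$.*

**Proof.** Assume inductively that the current clusters of GHC2 belong to $T$, and let $A,B$ be a merge pair. Suppose A-link merges $A$ no later than $B$, and let $C$ be the sibling of $A$. Then $C$ is a union of current clusters, so $\operatorname{key}(A,C)\ge\operatorname{key}(A,B)$ by (1). When A-link merges $A$ and $C$, the set $B$ is a union of clusters of its state, so the reverse inequality holds too. Thus $B$ and $C$ have the same index. The two descriptions as unions now give $B\subseteq C$ and $C\subseteq B$.

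If $A$ or $B$ is created in iteration $r$, that merge has a smaller key by (1). Otherwise both exist in iteration $r$ without being a merge pair, say $BMC(A)=C\ne B$. Since $A$ chooses $B$ in the next iteration, $C$ is merged in iteration $r$ with some $C'$. Then $\operatorname{key}(C,C')<\operatorname{key}(A,C)<\operatorname{key}(A,B)$. □

## 3 Random Vertex Sets

In Sections 3 to 5 we assume $d/\ln n\to\infty$ and, by symmetry, $p<1/2$. Put

$$\sigma=\sqrt{p(1-p)},\qquad \rho=\frac{1-2p}{2\sigma}>0,\qquad \Lambda=\sqrt{2d\ln n}=o(d).$$

Let $\mathbf 1$ be the all-ones vector. The entries of $\xi_i=(x_i-p\mathbf 1)/\sigma$ have mean 0, variance 1 and absolute value at most $K=1/\sigma$. Define

$$u_i=\rho\langle\xi_i,\mathbf 1\rangle/\Lambda,\qquad v_{ij}=\langle\xi_i,\xi_j\rangle/\Lambda .$$

Expanding the Hamming distance gives $d_H(x_i,x_j)=2\sigma^2d+2\sigma^2\Lambda(u_i+u_j-v_{ij})$. An increasing affine change of all distances does not affect A-link. In these three sections we therefore rescale so that

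$$D(A,B)=u(A)+u(B)-v(A,B).$$

Here $u(A)$ is the mean of $u_i$ over $A$, and $v(A,B)$ is the mean of $v_{ij}$ over $A\times B$.

The *energy* of a set $C$ is $e(C)=\sum v_{ij}^2$, summed over the pairs $i<j$ in $C$. By Cauchy–Schwarz, disjoint sets satisfy

$$\sum_{i\in A,\,j\in B}v_{ij}^2\ge|A||B|\,v(A,B)^2.\tag{2}$$

Finally let $z_A=|A|^{-1/2}\sum_{i\in A}\xi_i$.

### 3.1 Tail Estimates

The first lemma is the usual exponential tilting argument, on the scale that we need.

**Lemma 3** *(a) Suppose real random variables $Y=Y_n$ satisfy*

$$\mathbb E\,n^{2sY}=n^{s^2+o(1)}\quad\text{for every fixed }s>0.\tag{3}$$

*Then $\Pr(Y\ge y)=n^{-y^2+o(1)}$ for every fixed $y>0$.*

*(b) Let $Z_1,\dots,Z_d$ be independent, uniformly bounded random vectors of fixed dimension and mean zero. Suppose the average of their covariance matrices tends to the identity, and put $Z=\sum_k Z_k/\Lambda$. Then $\langle Z,g\rangle$ satisfies (3) for every unit vector $g$, and $\Pr(\|Z\|^2\ge E)\le n^{-E+o(1)}$ uniformly for bounded $E\geq0$.*

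**Proof.** (a) Markov's inequality with $s=y$ gives the upper bound. For the lower bound fix $h>0$ and put $s=y+h$. Then

$$\mathbb E[n^{2sY};\,Y<y]\le n^{2hy}\,\mathbb E\,n^{2yY}=n^{s^2-h^2+o(1)},$$

$$\mathbb E[n^{2sY};\,Y>s+h]\le n^{-2h(s+h)}\,\mathbb E\,n^{2(s+h)Y}=n^{s^2-h^2+o(1)}.$$

So the range $y\le Y\le s+h$ contributes $n^{s^2+o(1)}$ to (3). Its probability is thus at least $n^{-s^2-2sh-o(1)}$. Let $h$ tend to 0.

(b) Put $\beta=2s\ln n/\Lambda=o(1)$. Taylor expansion gives
$$\ln\mathbb E\,n^{2s\langle Z,g\rangle}=(1+o(1))\beta^2d/2+O(\beta^3d)=(s^2+o(1))\ln n,$$
uniformly for bounded $s$. Apply Markov's inequality to each $g$ in an arbitrarily fine finite net of the unit sphere. □

**Lemma 4** *Fix $m\ge2$, $\eta,\delta>0$ and $0<y<\rho$. The following hold whp.*

*(a) $|u_i|\le2\rho$ for all $i$, and $\sum_i|u_i|=o(n)$.*

*(b) There are $n^{1-y^2/\rho^2+o(1)}$ objects with $y\le u_i\le y+\delta$.*

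*(c) Every $m$-set has energy at most $m+1$. In particular $|v_{ij}|\le2$ for all $i\ne j$. At most $n^{1-\eta+o(1)}$ of the $m$-sets have energy above $m-1+\eta$.*

**Proof.** By Lemma 3, $\Pr(\pm u_i\ge y)=n^{-y^2/\rho^2+o(1)}$ for every fixed $y>0$. Also $\mathbb E|u_i|\le\rho/\sqrt{2\ln n}$, and the $u_i$ are independent. Parts (a) and (b) follow from the inequalities of Markov and Chebyshev.

In each coordinate $k$, the products $\xi_i(k)\xi_j(k)$ with $i<j$ are orthonormal and have mean zero. Hence a given $m$-set has energy at least $E$ with probability at most $n^{-E+o(1)}$. There are at most $n^m$ such sets, which gives (c). □

### 3.2 Close Pairs in Large Families

We need a close pair in every large family of clusters. Since A-link selects the clusters after seeing the input, the statement must hold for all families at once.

We use the following hypercontractive inequality [7, Section 3]. Let $z(1),\dots,z(d)$ be independent, with mean 0, variance 1 and absolute value at most $K'$. Write $z^I=\prod_{k\in I}z(k)$. For every $q>2$ there is $\tau=\tau(q,K')>0$ such that, for all real coefficients $c_I$,

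$$\Big\|\sum_{I\subseteq[d]}c_I\tau^{|I|}z^I\Big\|_q\le\Big(\sum_Ic_I^2\Big)^{1/2}.\tag{4}$$

Fix $m\ge1$ and let $\mu$ be the distribution of $z_A$ for an $m$-set $A$. It has finite support, and its coordinates satisfy the assumptions of (4).

**Lemma 5** *Fix $y,L>0$ and $\kappa>y^2$. For large $n$, every set $U$ with $\mu(U)\ge n^{-L}$ has the following property. If $z,z'$ are drawn independently from $\mu$ conditioned on $U$, then $\Pr(\langle z,z'\rangle\ge y\Lambda)\ge n^{-\kappa}$.*

**Proof.** By Lemma 3(a) it suffices to verify (3) for $Y=\langle z,z'\rangle/\Lambda$, along any sequence of such sets $U$. Write $\mathbb E_U$ for the conditioned expectation and $\mathbb E$ for the unconditioned one. Put

$$\beta=2s\ln n/\Lambda,\qquad Q=\prod_k\big(1+\beta z(k)z'(k)\big).$$

Let $f$ be the indicator of $U$, and put $f_I=\mathbb E[f(z)z^I]$. Then

$$R:=\mu(U)^2\,\mathbb E_UQ=\sum_I\beta^{|I|}f_I^2\ \ge\ \mu(U)^2.$$

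On the other hand, $R=\mathbb E[fg]$ for $g=\sum_I\beta^{|I|}f_Iz^I$. For fixed $q$ we eventually have $\beta\le\tau^2$, so $\|g\|_q\le R^{1/2}$ by (4). Hölder's inequality gives $R\le\mu(U)^{1-1/q}R^{1/2}$, whence $\mathbb E_UQ\le n^{2L/q}$. As $q$ is arbitrary,

$$1\le\mathbb E_UQ\le n^{o(1)}.\tag{5}$$

Let $F$ be the event that $\sum_kz(k)^2z'(k)^2$ differs from $d$ by more than $d(\ln n/d)^{1/4}$. By Hoeffding's inequality its unconditioned probability is $n^{-\omega(1)}$. Outside $F$, expanding $\ln Q$ gives $n^{2sY}=Q\,n^{s^2+o(1)}$.

Everywhere $0<Q\le n^{2sY}$, and $\mathbb E\,n^{4sY}=n^{O(1)}$ by Lemma 3(b). By Cauchy–Schwarz, $F$ therefore contributes only $n^{-\omega(1)}$ to $\mathbb E_UQ$ and to $\mathbb E_Un^{2sY}$. Thus (5) implies (3). □

**Lemma 6** *Fix $m\geq1$, $y>0$ and $\gamma$ with $y^2<\gamma<1$. Whp every family of at least $n^\gamma$ disjoint $m$-subsets of $[n]$ contains two sets with $v(A,B)\ge y/m$.*

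**Proof.** We use the container procedure of Kleitman and Winston [5]. Call $z,z'$ *neighbours* if $\langle z,z'\rangle\ge y\Lambda$. For disjoint $m$-sets, $z_A$ and $z_B$ are neighbours exactly when $v(A,B)\ge y/m$. Fix $\kappa\in(y^2,\gamma)$ and $L=2m+2$.

Given a set $F$ of vectors, let $U$ initially be the support of $\mu$. While $\mu(U)\ge n^{-L}$, take the $z\in U$ whose neighbourhood in $U$ has the largest measure, breaking ties in a fixed order.

- If $z\notin F$, delete $z$ from $U$.
- If $z\in F$, *record* $z$ and delete it together with its neighbours.

By Lemma 5, each recording reduces $\mu(U)$ by a fraction of at least $n^{-\kappa}$. So $O(n^\kappa\ln n)$ vectors are recorded. The run is unchanged if $F$ is replaced by the set of recorded vectors.

Let $U^*$ consist of the final $U$ and the recorded vectors. It is determined by the recorded vectors. The atoms of $\mu$ have measure $e^{-\Omega(d)}$, so $\mu(U^*)\le2n^{-L}$.

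Suppose $N=\lceil n^\gamma\rceil$ disjoint sets violate the lemma. Run the procedure on their vectors, and mark one set for each recorded vector. At least $N/2$ sets remain unmarked, and their vectors all lie in $U^*$.

For a fixed family and fixed marks, condition on the vectors of the marked sets. The other vectors are then independent with distribution $\mu$. The probability of a violation is therefore at most $n^{mN}2^N(2n^{-L})^{N/2}=o(1)$. □

## 4 The Cluster Tree for Biased Bits

Let $w=\min\{1,\rho^2\}/100$. Fix a large power of two $\ell$ and put

$$\lambda=\frac{3}{2\ell},\quad \delta=\frac{w\lambda}{10},\quad \lambda_\nu=\lambda+10\nu\delta,\quad \eta=\frac{\lambda_4^2}{\rho^2},\quad \theta=\sqrt{1-\eta},\quad M=\Big\lceil\frac{6K^4}{\delta^2}\Big\rceil .$$

All these numbers are independent of $n$. As $\ell$ grows, $\delta=\Theta(\ell^{-1})$ and $\eta=\Theta(\ell^{-2})$. We may thus assume

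$$\ell\ge2,\qquad \ell\eta\le1/100,\qquad 4\eta\log_2\ell\le\delta.\tag{6}$$

Note that $\delta\le\lambda/1000$, $\lambda_4\le1.04\lambda$, $\theta\ge0.99$ and $M>2\ell$. We also put $\zeta=1/\ln n$.

A set is *large* if it has at least $M$ elements, and *small* otherwise. All lemmas of this section and the next hold whp. They use Lemmas 4 and 6 for finitely many parameter values only.

### 4.1 Small Clusters

A cluster $C$ of $T$ with $|C|<2M$ is called

- *overdue* if $t(C)>2u(C)-\theta/|C|+\zeta$;
- *heavy* if $e(C)>|C|-1+\eta$;
- *regular* if no cluster of $T$ contained in $C$, including $C$ itself, is overdue or heavy.

An object is *regular* if all clusters of size less than $2M$ containing it are regular.

**Lemma 7** *At most $n^{1-\eta+o(1)}$ objects are not regular.*

**Proof.** Group the overdue clusters by their size $m$ and by the interval of length $\zeta$ that contains $u(C)$. By Lemma 4(a) there are $O(\ln n)$ groups. Two clusters $A,B$ of one group have equal size and are therefore disjoint. Lemma 1(b) gives

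$$D(A,B)>2\min\{u(A),u(B)\}-\theta/m+\zeta\ge u(A)+u(B)-\theta/m,$$

that is, $v(A,B)<\theta/m$. By Lemma 6, for each fixed $\gamma\in(1-\eta,1)$, whp every group has fewer than $n^\gamma$ members. So there are at most $n^{1-\eta+o(1)}$ overdue clusters.

Lemma 4(c) gives the same bound for heavy clusters. Each overdue or heavy cluster affects only the objects in its largest ancestor of size less than $2M$. □

The next lemma is the core of the argument. A cluster that is not overdue must find a very close partner, and this uses up almost all the energy available. Too little remains for a partner of different size or of substantially different $u$.

**Lemma 8** *(a) Let $A,B$ be disjoint regular clusters of sizes $a,b$ with $D(A,B)=t(A)=t(B)$. Then*

$$ab\,v(A,B)^2\ge(1-\eta)\frac{(a+b)^2}{4ab}-o(1)\ge1-\eta-o(1).$$

*Every regular cluster $C$ has $e(C)\ge(|C|-1)(1-\eta)-o(1)$.*

*(b) Let a regular cluster have children $A,B$ of sizes $a,b$ with $\min\{a,b\}\le\ell$. Then $a=b$ is a power of two, and*

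$$|u(A)-u(B)|\le3\eta,\qquad t(A)\ge2u(A)-1/a-\delta.$$

*(c) If $S$ is regular and $|S|\le\ell$, then $|u_i-u(S)|\le\delta/2$ for all $i\in S$.*

**Proof.** (a) Write $v=v(A,B)$. Since neither cluster is overdue,

$$v\ge u(B)-u(A)+\theta/a-\zeta,\qquad v\ge u(A)-u(B)+\theta/b-\zeta.\tag{7}$$

Average these inequalities and square, recalling that $a$ and $b$ are bounded. The bound on $e(C)$ follows by summing (2) over the merges inside $C$.

(b) Let $m=a+b$. The parent is not heavy, so (a) and (2) give

$$abv^2\le m-1+\eta-(m-2)(1-\eta)+o(1)\le1+m\eta.\tag{8}$$

Assume $a\le b$ and put $g=m^2/(4ab)\ge m/(4a)$. If $b\ge2a$, then $g\ge9/8$, and hence

$$(1-\eta)g-o(1)\le1+m\eta\le(8/9+4a\eta)g.$$

This contradicts $a\eta\le1/100$. So $a\le b<2a\le2\ell$. By induction on $m$, applied to $A$ and $B$, both $a$ and $b$ are powers of two. Thus $a=b$.

Now (8) gives $v\le1/a+\eta$. By (7) we get $|u(A)-u(B)|\le\eta+(1-\theta)/a+\zeta\le3\eta$. Consequently $t(A)=u(A)+u(B)-v\ge2u(A)-1/a-4\eta$, and $4\eta\le\delta$.

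(c) By (b) the path from $i$ to $S$ has at most $\log_2\ell$ merges, and each changes $u$ by at most $2\eta$. Apply (6). □

### 4.2 Large Clusters

For a large cluster the term $v$ is negligible, even if the other cluster is a single object.

**Lemma 9** *(a) The mean of $v_{ij}$ over the pairs of any large set is at most $\delta$.*

*(b) If $A\neq B$ belong to a common state and $B$ is large, then $|v(A,B)|\le\delta$.*

**Proof.** (a) For an $M$-set, Lemma 4(c) bounds the square of this mean by $(M+1)/\binom M2\le\delta^2$. For a larger set, average over its $M$-subsets.

(b) Fix any nonempty $A\subset[n]$, of size $a$, and condition on the objects outside $A$. We may assume that they satisfy $|v_{jj'}|\le2$. The tree $T([n]\setminus A)$ is now fixed.

For each of its at most $n$ large clusters $B$, the mean $\bar\xi_B$ of the vectors $\xi_j$, $j\in B$, satisfies

$$\|\bar\xi_B\|^2\le K^2d/M+2\Lambda\le2K^2d/M.$$

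We have $a\Lambda\,v(A,B)=\sum_{i\in A}\langle\xi_i,\bar\xi_B\rangle$. Hoeffding's inequality gives

$$\Pr(|v(A,B)|>\delta)\le2\exp\Big(-\frac{\delta^2a\Lambda^2}{2K^2\|\bar\xi_B\|^2}\Big)\le2n^{-3a}.$$

The sum over all $A$ and $B$ is at most $\sum_{a\ge1}2n^{1-2a}=o(1)$. By Lemma 1(c) this covers all pairs in the statement. □

**Lemma 10** *(a) A state of level $t\ge\lambda/2$ has exactly one large cluster $G$. It satisfies $|G|=n-o(n)$ and $|u(G)|=o(1)$. Every other cluster $C$ of the state has $u(C)\ge t-2\delta$.*

*(b) If $u(A)\ge\lambda/2$ and the sibling of $A$ is large, then $|t(A)-u(A)|\le2\delta$.*

**Proof.** By Lemma 4(a), disjoint sets with $u\ge\lambda/5$ cover only $o(n)$ objects. For the same reason, a set of $n-o(n)$ objects has $|u|=o(1)$.

(a) A regular cluster $C$ of the state has $2u(C)\ge t-\zeta$, so $u(C)\ge\lambda/5$. Together with Lemma 7, this shows that the small clusters cover $o(n)$ objects. Hence a large cluster $G$ exists.

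Lemmas 1(a) and 9(a) give $2u(G)\le t+\delta$. For every other cluster $C$ of the state, Lemma 9(b) gives

$$u(C)\ge t-u(G)-\delta\ge(t-3\delta)/2\ge\lambda/5.$$

Thus $|G|=n-o(n)$. This holds for every large cluster of the state, so $G$ is unique. Now $|u(G)|=o(1)$, and the first inequality yields $u(C)\ge t-2\delta$.

(b) Let $B$ be the sibling. Just before the merge, every cluster $C\ne B$ has $D(C,B)\ge D(A,B)$. Therefore $u(C)\ge u(A)-2\delta\ge\lambda/5$. It follows that $|u(B)|=o(1)$, and Lemma 9(b) gives the claim. □

### 4.3 The Height of the Tree

We can now follow a single object through the tree.

**Lemma 11** *Let $i$ be regular with $\lambda_1\le u_i\le\lambda_4$. Then $i$ lies in a regular cluster $S\in\Pi_\lambda$ of size $\ell$. The sibling of $S$ is large, and $|t(S)-u_i|\le3\delta$.*

**Proof.** Let $S$ be the first cluster on the path from $\{i\}$ to the root that has a large sibling or has size at least $\ell$. Then $|S|<2M$, so $S$ is regular. By Lemma 8 the sizes double along the path. Hence $|S|\le\ell$ is a power of two and $|u(S)-u_i|\le\delta/2$.

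Suppose the sibling is small. Then $|S|=\ell$, and the parent of $S$ is regular. Lemma 8(b) gives

$$t(S)\ge2u(S)-2\lambda/3-\delta>u(S)+2\delta.$$

This contradicts Lemma 10(a) for the state just before $S$ is merged. So the sibling is large, and $|t(S)-u(S)|\le2\delta$ by Lemma 10(b). In particular $|t(S)-u_i|\le3\delta$ and $t(S)>\lambda$.

Since $S$ is not overdue, $\theta/|S|\le u(S)+3\delta\le1.05\lambda<2\theta/\ell$. Thus $|S|=\ell$.

A child $A$ of $S$ is not overdue either. So $S$ is created at a value of at most $2u(A)-2\theta/\ell+\zeta\le2.1\lambda-1.32\lambda<\lambda$. Hence $S\in\Pi_\lambda$. □

For $\nu=1,2,3$, let $W_\nu$ be the set of clusters that Lemma 11 assigns to regular objects with $u_i\in[\lambda_\nu,\lambda_\nu+\delta]$. Fix $\eta'$ with $\lambda_3^2/\rho^2<\eta'<\eta$. Lemmas 4(b) and 7 give

$$|W_\nu|\ge n^{1-\eta'}.\tag{9}$$

The members of $W_\nu$ are merged at values in $[\lambda_\nu-3\delta,\lambda_\nu+4\delta]$, and these three intervals are disjoint. By Lemma 10(a) their siblings have $n-o(n)$ elements. Their parents are therefore distinct and pairwise intersecting, so they lie on one path of $T$. Going towards the root, this path first absorbs the members of $W_1$, then those of $W_2$, then those of $W_3$.

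In particular, both the height of $T$ and the number of clusters of $\Pi_\lambda$ are at least $n^{1-\eta}$. Lemma 10(a) applies to $\Pi_\lambda$ and to all later states. Choosing $\ell$ so large that $\eta\le\varepsilon$, we obtain:

**Theorem 1** *Fix $p\in(0,1)\setminus\{1/2\}$ and $\varepsilon>0$, and let $d/\ln n\to\infty$. Whp the A-link tree, with ties broken by lowest index, has height at least $n^{1-\varepsilon}$. Moreover, there is a constant $M=M(p,\varepsilon)$ such that whp, in every state with at most $n^{1-\varepsilon}$ clusters, all clusters but one have fewer than $M$ elements.*

## 5 The Running Time of Algorithm GHC2

Theorem 1 forces $n^{1-o(1)}$ iterations. We now show that $n^{1-o(1)}$ of them are expensive, because many clusters choose the giant as their best merge cluster. In this section we assume $d\le n^{1-c}$, and we enlarge $\ell$ so that $3\ell\eta\le c/2$.

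GHC2 does not perform the merges in the order of their values. We first have to exclude that merges of small value lag far behind.

**Lemma 12** *By the end of the last iteration in which GHC2 merges a member of $W_1$, it has performed all merges of value at most $\lambda$.*

**Proof.** We first show that a regular small cluster $C\in\Pi_\lambda$ has at most $\ell$ elements. By Lemma 10(a) it contains an object with $u_i\ge\lambda-2\delta$. If $|C|>\ell$, then by Lemma 8 this object lies in a cluster $S\subsetneq C$ of size $\ell$ with $t(S)\ge2(\lambda-3\delta)-2\lambda/3-\delta>\lambda$. This contradicts $C\in\Pi_\lambda$.

Let $r_1$ and $r_2$ be the first and last iterations that merge a member of $W_1$. Then $r_2-r_1+1\ge|W_1|$, and the large cluster of $\Pi_\lambda$ is complete before iteration $r_1$.

Suppose that a merge of value at most $\lambda$ occurs after iteration $r_2$. Repeated use of Lemma 2 gives one merge in each of the iterations $r_1,\dots,r_2$, with increasing keys and values at most $\lambda$. Each is a child or a blocker of the next. All of them lie inside small clusters of $\Pi_\lambda$, so fewer than $M$ consecutive steps are of the child kind. By (9) there are $\Omega(n^{1-\eta'})$ blocker steps.

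Put $\Delta=n^{1-c/2}$. We bound the number of blocker steps by dividing them into four classes.

1. One of the two merges lies in a cluster of $\Pi_\lambda$ that is not regular. By Lemma 7 there are at most $n^{1-\eta+o(1)}$ such steps.

2. The value increases. Before rescaling, the values are fractions in $[0,d]$ with denominators below $M^2$. So there are $O(d)$ such steps.

3. The value stays the same, and the second entry of the key increases by more than $\Delta$. This happens at most $n/\Delta$ times per value, hence $O(n^{1-c/2})$ times in all.

4. The remaining steps. In the notation of Lemma 2 we have $D(A,C)=t(A)=t(C)$. The set $X=A\cup B\cup C\cup C'$ has size $m\le2\ell$, and two of its elements differ by at most $\Delta$. Apply Lemma 8(a) to $A\cup B$, to $C\cup C'$ and to the pair $A,C$. With (2) this gives
$$e(X)\ge(m-1)(1-\eta)-o(1)\ge m-1-2\ell\eta.$$
Only $O(\Delta n^{m-1})$ of the $m$-subsets of $[n]$ have two elements that close. By Lemma 3(b) and Markov's inequality, whp at most $\Delta n^{2\ell\eta+o(1)}$ of them have such an energy. Each set $X$ arises from a bounded number of steps.

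As $3\ell\eta\le c/2$, the total is at most $n^{1-\eta+o(1)}$. This contradicts $\eta'<\eta$. □

**Lemma 13** *At least half of the clusters $S\in W_3$ satisfy $D(S,C)>u(S)+2\delta$ for all small $C\in\Pi_\lambda\setminus\{S\}$.*

**Proof.** Put $E(C)=\ell|C|(u(C)-2\delta)^2$. We first show that

$$\sum_{C\in\Pi_\lambda\text{ small}}n^{-E(C)}\le n^{-\lambda/4}.\tag{10}$$

For a small $C\in\Pi_\lambda$ of size $b$, let $y(C)=b(2u(C)-\lambda)$. Lemma 10(a) gives $u(C)\ge\lambda-2\delta$. Hence $y(C)>\lambda/1.1$ and $u(C)-2\delta\ge0.99u(C)$. Since $u(C)$ is the arithmetic mean of $\lambda$ and $y(C)/b$, we have $u(C)^2\ge\lambda y(C)/b$. With $\ell\lambda=3/2$ this gives $E(C)\ge1.4\,y(C)$.

For fixed $y>0$ and $b<M$, at most $n^y$ clusters of $\Pi_\lambda$ of size $b$ have $y(C)\le y$. This is trivial for $y\ge1$. For $y<1$, any two of them satisfy $v(C,C')<u(C)+u(C')-\lambda\le y/b$, and Lemma 6 applies with $\gamma=y$.

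The clusters of size $b$ with $y/1.1<y(C)\le y$ therefore contribute at most $n^{y-1.4y/1.1}\le n^{-0.27y}$. Sum over $b<M$ and over $y=\lambda,\,1.1\lambda,\,1.1^2\lambda,\dots$. By Lemma 4(a) only boundedly many terms are needed, and (10) follows.

Now let $S\in W_3$ violate the claim for some $C$. By Lemma 8,

$$u_i\ge\lambda\ \text{ for all }i\in S,\qquad e(S)\ge\ell-1-\ell\eta,\qquad v(S,C)\ge u(C)-2\delta>0.\tag{11}$$

By Lemma 1(c), $C$ belongs to $\Pi_\lambda([n]\setminus S)$, and this partition also satisfies (10).

To count such sets, fix any $\ell$-set $S$ and condition on the objects outside $S$. We need only consider outcomes in which these objects satisfy $|u_j|\le2\rho$ and $|v_{jj'}|\le2$, and in which $\Pi_\lambda([n]\setminus S)$ satisfies (10).

Let $C$ be a small cluster of this partition. The identity $\xi_j(k)^2=1+2\rho\,\xi_j(k)$ gives $\|\xi_j\|^2=d+2\Lambda u_j$. Hence $\|z_C\|^2=d+O(\Lambda)$, and also $\langle z_C,\mathbf 1\rangle=O(\Lambda)$. So Lemma 3(b) applies, uniformly in $C$, to the vectors $Z_k$ with entries

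$$\xi_i(k)\xi_{i'}(k)\quad(i<i'\text{ in }S),\qquad \xi_i(k)\quad(i\in S),\qquad \xi_i(k)z_C(k)\quad(i\in S).$$

The entries of $Z=\sum_kZ_k/\Lambda$ are $v_{ii'}$, $u_i/\rho$ and $\sqrt{|C|}\,v(\{i\},C)$. Thus (11) implies

$$\|Z\|^2\ge\ell-1-\ell\eta+\ell\lambda^2/\rho^2+E(C).$$

Sum the probability bounds over $C$, using (10), and over the at most $n^\ell$ sets $S$. The expected number of sets counted is at most

$$n^{1+\ell(\eta-\lambda^2/\rho^2)-\lambda/4+o(1)}.$$

Here $\ell(\eta-\lambda^2/\rho^2)\le13.5\,w\lambda/\rho^2\le0.135\lambda$, and $\lambda/10\ge\eta$ by (6). So whp at most $n^{1-\eta+o(1)}$ members of $W_3$ violate the claim. By (9) these are fewer than half. □

**Theorem 2** *Fix $p\in(0,1)\setminus\{1/2\}$ and $\varepsilon,c>0$. Let $d/\ln n\to\infty$ and $d\le n^{1-c}$. Whp Algorithm GHC2 for A-link, with ties broken by lowest index, evaluates $\Omega(n^{3-\varepsilon})$ dissimilarities and takes $\Omega(dn^{3-\varepsilon})$ time.*

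**Proof.** Consider an iteration that merges a member of $W_2$ with its large sibling $G$. There are $|W_2|$ such iterations, and they follow those for $W_1$. By Lemma 12, every current cluster other than $G$ is a union of small clusters of $\Pi_\lambda$. All members of $W_3$ have been built, and they are merged only in later iterations.

Let $S\in W_3$ have the property in Lemma 13. By averaging, its distance to every current cluster other than $S$ and $G$ exceeds $u(S)+2\delta$.

The clusters $S$ and $G$ belong to a common state of A-link, namely the one just before $G$ is merged. Lemmas 9(b) and 10(a) give $D(S,G)\le u(S)+\delta+o(1)$. Thus $BMC(S)=G$.

Since $G$ is merged in this iteration, $BMC(S)$ is recomputed. This takes at least $|W_3|-1$ evaluations. Altogether there are at least

$$|W_2|\cdot\tfrac12|W_3|\cdot(|W_3|-1)=\Omega(n^{3-3\eta})$$

evaluations. Choose $\ell$ so that $3\eta\le\varepsilon$. □

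## 6 Unbiased Bits

For $p=1/2$ the terms $u_i$ vanish. We show that the height bound of Theorem 1 then fails in polynomial dimension. The last step of the proof is the polynomial method for spherical codes [4, 6].

**Theorem 3** *For $p=1/2$, whp the A-link tree has height $O(n\ln n/\sqrt d+\sqrt{nd\ln n})$. For $n^c\le d\le n^{1-c}$ this is $O(n^{1-c/2}\ln n)$.*

**Proof.** Let $\xi_i=2x_i-\mathbf 1$, and let $\bar\xi_A$ be the mean of these vectors over $A$. The mean Hamming distance between $A$ and $B$ is $(d-\langle\bar\xi_A,\bar\xi_B\rangle)/2$. So A-link merges in order of non-increasing inner product.

A sum of $m$ independent signs, divided by $\sqrt m$, is a variable $Z$ with $\mathbb E\,e^{Z^2/4}\le\sqrt2$. Hence a given $m$-set has $\|\bar\xi_A\|^2>4d/m+8\ln n$ with probability at most $n^{-2m}$. So whp all sets with $|A|\ge d$ satisfy $\|\bar\xi_A\|^2\le12\ln n$.

Let $h$ be the height. We may assume $d\le n$ and $h>40d$. Consider the state just after the $\lceil h/2\rceil$-th merge on a longest path, and let $s$ be the inner product of that merge. The cluster $A$ just created has more than $d$ elements. By Lemma 1(a), $s$ is at most the mean inner product within $A$. This mean is at most $\|\bar\xi_A\|^2\le12\ln n$.

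The $\lfloor h/2\rfloor$ later siblings along the path are disjoint unions of clusters of this state. Fewer than $h/4$ of them have more than $4n/h$ elements. The state therefore contains $N\ge h/5>8d$ clusters of size at most $4n/h$.

Among $d+2$ vectors of $\mathbb R^d$ some two have a nonnegative inner product, so $s\ge0$. Lemma 1(a) now gives $\|\bar\xi_C\|^2\ge d/|C|\ge dh/(4n)$ for each of these $N$ clusters. After normalizing we have $N$ unit vectors whose Gram matrix $(g_{ij})$ satisfies

$$g_{ij}\le\alpha:=\frac{48\,n\ln n}{dh}\qquad(i\ne j).$$

If $\alpha>1/(2\sqrt d)$, then $h<96\,n\ln n/\sqrt d$. Otherwise put $\beta=\min\{1,1/(\alpha d)\}\ge2\alpha$ and

$$f(g)=(g-\alpha)(g+\beta)^2=g^3+(2\beta-\alpha)g^2+\beta(\beta-2\alpha)g-\alpha\beta^2.$$

We have $f(g_{ij})\le0$ for $i\ne j$, and $f(1)\le4$. The Gram matrix is positive semidefinite of rank at most $d$. Thus $\sum g_{ij}\ge0$, $\sum g_{ij}^3\ge0$ and $\sum g_{ij}^2\ge N^2/d$. Consequently

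$$4N\ge\sum_{i,j}f(g_{ij})\ge N^2\Big(\frac{3\beta}{2d}-\alpha\beta^2\Big)\ge\frac{N^2\beta}{2d}.$$

As $N>8d$, this forces $\beta=1/(\alpha d)$ and $h/5\le N\le8\alpha d^2$. Hence $h^2\le1920\,nd\ln n$. □

## 7 Open Problems

Our results determine the exponents for biased bits, but give no useful estimate of the input size at which the asymptotic behaviour begins. The following questions remain.

- What is the exact order of the height for fixed $p\ne1/2$? Extrapolating Lemma 11 to typical objects suggests $n/\sqrt{\ln n}$ for large $d$. Our proof requires $\ell$ to be constant.
- Is the height polylogarithmic for $p=1/2$, as the experiments in [1] suggest? If so, how does it change when $p$ tends to $1/2$ with $n$?
- Does Theorem 1 hold for $d=\Theta(\log n)$, or when an adversary breaks the ties? Lemma 1(c) uses a fixed order on the pairs.
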